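\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{LEMMA}{Lemma}[section]
\newtheorem{THEOREM}{Theorem}[section]
\newtheorem{PROBLEM}{Problem}[section]
\newtheorem{COROLLARY}{Corollary}[THEOREM]
\theoremstyle{definition}
\newtheorem{DEFINITION}{Definition}[section]
\newtheorem{HYPOTHESIS}{Hypothesis}[section]
\theoremstyle{remark}
\newtheorem{OBSERVATION}{Observation}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathscr{L}_2}
\newcommand{\UG}{\mathscr{U}_g}
\newcommand{\WA}{\mathscr{W}_A}
\newcommand{\WB}{\mathscr{W}_B}
\newcommand{\BZ}{\mathfrak{B}_0}
\newcommand{\hphi}{\widehat{\varphi}}
\newcommand{\hpsi}{\widehat{\psi}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Vector Barankin Estimates by Trace Maximization}
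\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of Cernuschi-Fr\'{\i}as' theorem, which lists seven
equivalent conditions for the existence of a locally best unbiased vector
estimator. Each Barankin matrix is the second moment of an explicit statistic.
When the traces of these matrices approach their supremum, the statistics
converge to the centered optimal estimator. A single matrix identity yields
convergence, unbiasedness, minimality in the L\"owner order, and sharpness of the
bound. No extension, representation or projection theorem is used.
\end{abstract}

\section{Introduction}

The question studied is when a vector function $g(\theta)$ of a parameter has an
unbiased estimator whose covariance matrix, at a given value $\theta_T$, is finite
and smallest. Barankin, \cite{BARANKIN}, answered it for scalar $g$.
Cernuschi-Fr\'{\i}as, \cite{CF} Theorem 7.3, answered it for vector $g$ in terms of
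linear matrix inequalities (LMI). His proof extends an operator from the
likelihood ratios to their closed span, develops a vector Riesz theorem to
represent it, and then approximates an orthonormal system to show optimality.

A shorter route can be assembled from the scalar theory. Each coordinate is
treated by Barankin's theorem, or by its reproducing kernel form,
\cite{PARZEN,JUNG}. Optimality then comes from projection on the closed span of
the likelihood ratios, see \cite{STEIN,BAHADUR} and the recent account
\cite{VOS}. This route still constructs, extends and represents a functional, and
it needs further arguments to connect the result with the bound matrices.

Here the estimator is obtained from the bound matrices themselves. The only
facts taken from analysis are the Cauchy--Schwarz inequality and the completeness
of $L_2$. Two ideas are borrowed. Bounds with finitely many test points, and the
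statistics that attain them, are standard, see \cite{MS,MH} and, recently,
\cite{REICHERT}. Passing to the limit in least-norm solutions of finite linear
systems goes back to Schmidt, \cite{SCHMIDT}. Its scalar reproducing kernel
version, \cite{PARZEN} and \cite{PR} Chapter 3, is the closest antecedent of
Theorem~\ref{theo:OPT}. The contribution is to run that argument on the trace of
a matrix identity, so that it gives existence and L\"owner optimality together,
and to close the seven conditions into one cycle by elementary algebra.

Section~\ref{sec:SET} contains the definitions. In Section~\ref{sec:ID} the
identity is proved, and in Section~\ref{sec:OPT} the optimal estimator is
constructed. In Section~\ref{sec:LMI} the proof of the theorem is completed and
compared with the earlier ones.

\section{Setting of the vector estimation problem}\label{sec:SET}

\subsection{Hypothesis and centered estimators}

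Let $\Theta$ be any set, and let $\PP_\theta$, $\theta\in\Theta$, be the possible
laws of the observation. Fix $\theta_T\in\Theta$ and $g:\Theta\to\R^d$, and put
$h(\theta)=g(\theta)-g(\theta_T)$. The symbols $\E$, $\Cov$ and $L_2$ refer to
$\PP_{\theta_T}$, and functions equal with probability one are identified.

\begin{HYPOTHESIS}\label{hypo}
For every $\theta\in\Theta$ we have $\PP_\theta\ll\PP_{\theta_T}$, and the
likelihood ratio $\pi(\theta)=d\PP_\theta/d\PP_{\theta_T}$ lies in $L_2$.
\end{HYPOTHESIS}

This follows from Hypotheses 2.1 and 2.3 of \cite{CF}. The remaining hypothesis
of that paper, that the model is identifiable and $g$ is not constant, will not
be needed. Write $\BZ=\{\pi(\theta):\theta\in\Theta\}$, and note that
$\E[\pi(\theta)]=1$, $\pi(\theta_T)=1$ and $h(\theta_T)=0$.

For symmetric matrices, $X\le Y$ means that $Y-X$ is non-negative definite. The
Euclidean norm is $|\cdot|$, and $\|u\|=(\E|u|^2)^{1/2}$ for scalar or vector $u$.
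The space $\LL=(L_2)^d$ is complete in this norm. For $\varphi\in\LL$ put
\[
M(\varphi)=\E[\varphi\varphi^T],\qquad\text{so that}\qquad
M(\varphi)\ge0,\quad \Tr M(\varphi)=\|\varphi\|^2 .
\]
By the Cauchy--Schwarz inequality, $M$ is continuous on $\LL$, and
\begin{equation}\label{eq:CS}
|\E[\varphi u]|\le\|\varphi\|\,\|u\|\qquad(\varphi\in\LL,\ u\in L_2).
\end{equation}

\begin{PROBLEM}\label{prob}
Let $\UG$ be the set of unbiased estimators with finite covariance, that is, of
all $\psi\in\LL$ with $\E[\psi\,\pi(\theta)]=g(\theta)$ for every $\theta$.
Decide whether there is a \emph{Barankin-efficient} estimator, meaning some
$\hpsi\in\UG$ with $\Cov(\hpsi)\le\Cov(\psi)$ for every $\psi\in\UG$.
\end{PROBLEM}

Say that $\varphi\in\LL$ \emph{matches} on $F\subseteq\Theta$ if
$\E[\varphi\,\pi(\theta)]=h(\theta)$ for all $\theta\in F$. Thus
$\psi=g(\theta_T)+\varphi$ belongs to $\UG$ exactly when $\varphi$ matches on
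$\Theta$. In that case $\E[\varphi]=0$ and $\Cov(\psi)=M(\varphi)$.

\subsection{Bound matrices and the HRBB condition}

To a tuple $\tau=(\theta_1,\dots,\theta_m)\in\Theta^m$, $m\ge1$, attach
\[
\beta=\bigl(\pi(\theta_1),\dots,\pi(\theta_m)\bigr)^T,\qquad
G=\bigl(h(\theta_1),\dots,h(\theta_m)\bigr),\qquad
B=\E[\beta\beta^T].
\]
The matrix $G$ is $d\times m$, and $\varphi$ matches on the entries of $\tau$
exactly when $\E[\varphi\beta^T]=G$. Since $a^TBa=\|a^T\beta\|^2$, the matrix $B$
is invertible exactly when the components of $\beta$ are linearly independent.
Such a tuple is called \emph{independent}; an example is $(\theta_T)$. The next
two definitions are those of \cite{CF}.

\begin{DEFINITION}
The collection $\WA$ consists of the matrices
\[
W=GA^T(ABA^T)^{-1}AG^T,
\]
where $\tau$ is any tuple and $A$ is any real matrix with $m$ columns for which
$ABA^T$ is invertible. The choice $A=I$, with $\tau$ independent, gives the
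subcollection $\WB$ of the matrices $V(\tau)=GB^{-1}G^T$. A collection is
\emph{bounded} if some matrix $C\ge0$ satisfies $W\le C$ for all its members $W$.
\end{DEFINITION}

\begin{DEFINITION}
The \emph{HRBB (Helly, Riesz, Banach, Barankin) condition} holds if there is
$K_H\ge0$ such that
\begin{equation}\label{eq:HRBB}
|Ga|\le K_H\,\|a^T\beta\|\qquad\text{for every $\tau$ and every $a\in\R^m$.}
\end{equation}
The function $g$ is \emph{$\BZ$-compatible} if, for every $\tau$ and $a$, the
relation $a^T\beta=0$ implies $Ga=0$.
\end{DEFINITION}

\section{Matrix bound as an identity}\label{sec:ID}

Given $W\in\WA$, arising from $\tau$ and $A$, put $\Lambda=GA^T(ABA^T)^{-1}A$.
Multiplying out,
\begin{equation}\label{eq:LAMBDA}
W=\Lambda G^T=G\Lambda^T=\Lambda B\Lambda^T=M(\Lambda\beta).
\end{equation}
The first lemma is the familiar covariance inequality with its remainder kept.

\begin{LEMMA}\label{lemma:ID}
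If $\varphi$ matches on $\tau$, then
\begin{equation}\label{eq:ID}
M(\varphi-\Lambda\beta)=M(\varphi)-W .
\end{equation}
\end{LEMMA}
\begin{proof}
Since $\E[\varphi\beta^T]=G$, the left side equals
$M(\varphi)-G\Lambda^T-\Lambda G^T+\Lambda B\Lambda^T$. Now apply
\eqref{eq:LAMBDA}.
\end{proof}

For $\tau$ independent and $A=I$, the statistic $\Lambda\beta$ is
\[
\varphi_\tau=GB^{-1}\beta,\qquad\text{with}\qquad M(\varphi_\tau)=V(\tau).
\]

\begin{LEMMA}\label{lemma:FINITE}
Let $g$ be $\BZ$-compatible. For each non-empty finite $F\subseteq\Theta$ there
is an independent tuple $\sigma$ such that $\varphi_\sigma$ matches on $F$.
\end{LEMMA}
\begin{proof}
From the non-zero functions $\pi(\theta)$, $\theta\in F$, select a basis of their
span. Let $\sigma$ list its indexes, and let $\beta,G,B$ be attached to $\sigma$.
For $\theta\in F$ write $\pi(\theta)=a^T\beta$. Compatibility gives
$h(\theta)=Ga$, and so
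$\E[\varphi_\sigma\pi(\theta)]=GB^{-1}Ba=h(\theta)$.
\end{proof}

\section{Optimal estimator under a trace bound}\label{sec:OPT}

The idea is that, once the trace is nearly maximal, imposing unbiasedness at
further points can move the statistic only slightly.

\begin{THEOREM}\label{theo:OPT}
Let $g$ be $\BZ$-compatible, and let $s=\sup\{\Tr V:V\in\WB\}$ be finite. Take any
independent tuples $\tau_n$ with $\Tr V(\tau_n)\to s$. Then
$g(\theta_T)+\varphi_{\tau_n}$ converges in $\LL$ to a Barankin-efficient
estimator $\hpsi$, and $V(\tau_n)\to\Cov(\hpsi)$.
\end{THEOREM}
\begin{proof}
Put $\varphi_n=\varphi_{\tau_n}$ and $\epsilon_n=(s-\Tr V(\tau_n))^{1/2}$, so that
$\epsilon_n\to0$. If $\sigma$ is independent and $\varphi_\sigma$ matches on
$\tau_n$, taking traces in \eqref{eq:ID} gives
\begin{equation}\label{eq:NEAR}
\|\varphi_\sigma-\varphi_n\|^2=\Tr V(\sigma)-\Tr V(\tau_n)\le\epsilon_n^2 .
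\end{equation}

1) \emph{Convergence.} By Lemma~\ref{lemma:FINITE}, some $\varphi_\sigma$ matches
on both $\tau_n$ and $\tau_k$. Then \eqref{eq:NEAR} gives
$\|\varphi_n-\varphi_k\|\le\epsilon_n+\epsilon_k$. Hence $\varphi_n$ has a limit
$\hphi\in\LL$, and $V(\tau_n)=M(\varphi_n)\to M(\hphi)$.

2) \emph{Unbiasedness.} Fix $\theta\in\Theta$. By Lemma~\ref{lemma:FINITE}, some
$\varphi_\sigma$ matches on both $\tau_n$ and $\{\theta\}$. Then \eqref{eq:CS} and
\eqref{eq:NEAR} give
\[
\bigl|\E[\varphi_n\pi(\theta)]-h(\theta)\bigr|
=\bigl|\E[(\varphi_n-\varphi_\sigma)\pi(\theta)]\bigr|
\le\epsilon_n\|\pi(\theta)\| .
\]
Letting $n\to\infty$ shows that $\E[\hphi\,\pi(\theta)]=h(\theta)$. So
$\hpsi=g(\theta_T)+\hphi$ lies in $\UG$, and $\Cov(\hpsi)=M(\hphi)$.

3) \emph{Optimality.} For $\psi=g(\theta_T)+\varphi\in\UG$, identity
\eqref{eq:ID} reads $\Cov(\psi)-V(\tau_n)=M(\varphi-\varphi_n)$. In the limit,
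\begin{equation}\label{eq:GAP}
\Cov(\psi)-\Cov(\hpsi)=M(\psi-\hpsi)\ge0 ,
\end{equation}
so $\hpsi$ is Barankin-efficient.
\end{proof}

\section{Equivalent LMI conditions}\label{sec:LMI}

\subsection{From the HRBB condition to compatibility}

\begin{LEMMA}\label{lemma:SQUARE}
The HRBB condition implies $W\le K_H^2I$ for every $W\in\WA$.
\end{LEMMA}
\begin{proof}
Squaring \eqref{eq:HRBB} gives $G^TG\le K_H^2B$. By \eqref{eq:LAMBDA},
\[
W^2=\Lambda G^TG\Lambda^T\le K_H^2\,\Lambda B\Lambda^T=K_H^2W .
\]
Every eigenvalue $\lambda$ of the symmetric matrix $W$ thus satisfies
$\lambda^2\le K_H^2\lambda$, and so $\lambda\le K_H^2$.
\end{proof}

The next argument is a shortened form of the perturbation in \cite{CF} Lemma 7.1.

\begin{LEMMA}\label{lemma:COMP}
If $\WA$ is bounded, then $g$ is $\BZ$-compatible.
\end{LEMMA}
\begin{proof}
Suppose $a^T\beta=0$ for a tuple $\tau$. For $t\in\R$ take the longer tuple
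$(\theta_T,\tau)$, with attached $\beta',G',B'$, and the row $A=(1,\,ta^T)$. Then
$A\beta'=1$, so $AB'A^T=1$, while $G'A^T=tGa$. Hence $t^2(Ga)(Ga)^T\in\WA$ for
every $t$, and boundedness forces $Ga=0$.
\end{proof}

\subsection{Main Theorem}

\begin{THEOREM}[Cernuschi-Fr\'{\i}as, \cite{CF} Theorem 7.3]\label{theo:MAIN}
Under Hypothesis~\ref{hypo}, these seven conditions on Problem~\ref{prob} are
equivalent.
\begin{enumerate}
\item $\UG\ne\emptyset$.
\item $\UG$ contains a Barankin-efficient estimator.
\item The HRBB inequality \eqref{eq:HRBB} is satisfied with some $K_H\ge0$.
\item $\WA$ is bounded.
\item For some $K\ge0$, every $W\in\WA$ satisfies $W\le KI$.
\item $g$ is $\BZ$-compatible and $\WB$ is bounded.
\item $g$ is $\BZ$-compatible and, for some $K\ge0$, every $V\in\WB$ satisfies
$V\le KI$.
\end{enumerate}
\end{THEOREM}
\begin{proof}
The implications form one cycle.

$1\Rightarrow3$. If $g(\theta_T)+\varphi\in\UG$, then $Ga=\E[\varphi\,(a^T\beta)]$.
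So \eqref{eq:CS} gives \eqref{eq:HRBB} with $K_H=\|\varphi\|$.

$3\Rightarrow5\Rightarrow4$. Apply Lemma~\ref{lemma:SQUARE}, and take $KI$ as the
bound.

$4\Rightarrow6$. Use Lemma~\ref{lemma:COMP} and $\WB\subseteq\WA$.

$6\Rightarrow7$. A bound $C\ge0$ satisfies $C\le(\Tr C)I$.

$7\Rightarrow2\Rightarrow1$. We have $s\le Kd$, so Theorem~\ref{theo:OPT} supplies
a Barankin-efficient member of $\UG$.
\end{proof}

The description of the optimum in \cite{CF} Theorems 3.1 and 6.1 follows as well.

\begin{COROLLARY}
Suppose the seven conditions hold.
\begin{enumerate}
\item[a)] The Barankin-efficient estimator $\hpsi$ is unique with probability one.
\item[b)] $\Cov(\hpsi)$ is an upper bound for $\WA$ and a limit of members of
$\WB$. It is therefore the matrix-supreme of both collections, in the sense of
\cite{CF}.
\item[c)] For $\psi\in\UG$, we have $\Cov(\psi)\in\WA$ if and only if every
component of $\varphi=\psi-g(\theta_T)$ lies in the linear span of $\BZ$.
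\end{enumerate}
\end{COROLLARY}
\begin{proof}
Item a) follows from \eqref{eq:GAP}, and item b) from \eqref{eq:ID} and
Theorem~\ref{theo:OPT}. For c), if $\Cov(\psi)=W\in\WA$, then \eqref{eq:ID} gives
$\varphi=\Lambda\beta$. Conversely, if the components lie in the span, write
$\varphi=D\beta$ with a constant matrix $D$ and an independent tuple $\tau$. Then
$G=\E[\varphi\beta^T]=DB$, so $\varphi=\varphi_\tau$ and $\Cov(\psi)=V(\tau)$.
\end{proof}

\begin{OBSERVATION}
Theorem~\ref{theo:OPT} takes the place of Sections 4 to 6 of \cite{CF}. Because it
starts from $\WB$, no direct passage from $\WB$ back to $\WA$, or to the HRBB
condition, is required, and none of the four appendix lemmas of that paper is
used.

The route through the scalar theory needs such a passage, then the extension of a
functional and its Riesz representation, then an orthogonality argument for
optimality, and, for item b) above, an approximation argument. It rests on the
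projection theorem, whose usual proof already consists in showing that an
extremal sequence is Cauchy. Here that one step is applied directly to the
statistics $\varphi_\tau$, and the conclusions are read from \eqref{eq:ID}.
\end{OBSERVATION}

\end{document}
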